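\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\rf}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uARr}{u_{\mathrm{AR},r}}
\newcommand{\uARG}{u_{\mathrm{AR},G}}
\newcommand{\Cloc}{C_{\mathrm{loc}}}

\title{A Short Proof of the Local Error Bound for\\ Mixed-Precision Communication-Avoiding SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
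Communication-avoiding stochastic gradient descent (CA-SGD) performs $s$ mini-batch steps of size $b$ per synchronization by solving a triangular recurrence in a Gram matrix.
Devarakonda, Sim\'o Mu\~noz, and Guidi bound the rounding error of one such block by nine first-order terms, one per precision choice, plus a second-order remainder.
We prove their theorem in about a page.
Moving the rounding errors into the coefficients of the recurrence leaves one nonnegative triangular inequality, which a finite geometric series solves.
The result is the nine-term sum times an explicit factor, so no higher-order term has to be estimated separately.
The remainder constant, which the original statement leaves unspecified, is at most $\sqrt b\,c^s$.
Two examples show that neither the square root nor the exponential can be removed under the stated hypotheses.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Communication-avoiding algorithms, mixed precision, stochastic gradient descent, rounding error analysis, triangular systems

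\section{Introduction}
\label{sec:intro}

When the features of a generalized linear model are spread over $P$ ranks, every step of stochastic gradient descent (SGD) waits for a global reduction.
CA-SGD~\cite{DD} reduces the margins and the Gram matrix of $s$ mini-batches at once, and then recovers the $s$ residual vectors locally.
The two methods agree in exact arithmetic.
In floating-point arithmetic, an error in one residual enters all later residuals through Gram entries that are themselves inexact.

\paragraph{The local error theorem.}
The main theorem of Devarakonda, Sim\'o Mu\~noz, and Guidi~\cite[Theorem~5.7]{DSG} quantifies this effect when nine precisions are chosen independently.
It bounds the error of one outer iteration by $(1+\Cloc\Omega)\sum_*E_*$, where the $E_*$ are nine explicit first-order terms and $\Omega\le 1/2$ measures the size of the rounding errors.
The delicate part is the remainder, because all products of errors, propagated through $s$ nonlinear steps, must be controlled by the same nine terms.
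The arXiv text of~\cite{DSG} explains where several terms come from, but it prints no proof and does not define $\Cloc$.
We know of no proof elsewhere, so there is no written argument against which to measure ours line by line.

Our argument is short because it never separates first-order from higher-order errors.
It uses one rule for multiplying rounding factors, one subtraction of two recurrences, and a terminating Neumann series.
The nine precisions are handled together, and the only result we import is the standard error bound for an inner product.

\paragraph{Contributions.}
There are three contributions.
(C1) We prove the local error theorem with the same nine terms and on the whole range $\Omega\le1/2$ (Theorem~\ref{thm:local}).
The remainder is explicit, and the normalization, bounded-Gram, and bounded-trajectory hypotheses of~\cite{DSG} are not needed.
(C2) We show that $\Cloc$ cannot be an absolute constant (Proposition~\ref{prop:lower}), and we give a regime in which its exponential dependence on $s$ disappears (Corollary~\ref{cor:moderate}).
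(C3) For completeness, we derive the uniform-precision and convergence statements of~\cite{DSG} (Corollary~\ref{cor:uniform} and Theorem~\ref{thm:global}).

\section{Background and Related Work}
\label{sec:background}

\subsection{Communication-avoiding and $s$-step methods}

Devarakonda and Demmel~\cite{DD} developed CA-SGD for logistic regression and examined its rounding errors experimentally.
Carson, Gergelits, and Yamazaki~\cite{CGY} analyzed mixed precision in $s$-step Krylov methods.
The closest work to ours is~\cite{DSG}.
The precision model, the amplification factor $K_s$, the source quantities, the nine terms, and the convergence statement below all come from that paper.

\subsection{Finite-precision analysis of recurrences}

Our tools are classical.
Treating a computed solution as the exact solution for perturbed coefficients is backward error analysis in the sense of Wilkinson~\cite{Wilkinson}.
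Distributing the error of a sum over its terms is the one-row case of the Oettli--Prager theorem~\cite{OP}.
The symbol $\rf{\eps}$ of Section~\ref{subsec:model} is a variant of Stewart's relative error counter and of Olver's relative precision, both described in~\cite[Section~3.4]{Higham}.
Bounding the error of a triangular solve through the inverse of a comparison matrix is also standard; see Higham~\cite[Chapter~8]{Higham} and~\cite{Higham95}.
We apply that idea to a triangular system with a Lipschitz nonlinearity.

Related analyses propagate componentwise errors through the layers of a neural network~\cite{EFMR}, and combine a per-step rounding bound with a contraction for the randomized Kaczmarz method~\cite{DENX}.
Section~\ref{subsec:global} is a routine argument of the latter kind, based on the usual analysis of strongly convex SGD (see~\cite{BCN} for a survey).

\section{Notation and Finite-Precision Model}
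\label{sec:notation}

Absolute values and inequalities of arrays are entrywise.
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm, and $\one$ for the all-ones vector.
A hat marks a computed quantity.

\subsection{Algorithmic quantities}

The sampled rows form $Y\in\R^{sb\times n}$, divided into blocks $j=0,\dots,s-1$ of $b$ rows each.
Let $G_L$ and $H_L$ be the strictly block-lower triangular parts of $G=YY^\top$ and $\abs Y\abs Y^\top$, so that $\abs{G_L}\le H_L$.
For a loss $L$ and sampled labels $y_i$, the residual map is $\delta(z)_i=-\partial_rL(r,y_i)|_{r=z_i}$.
With step size $\eta>0$ and $\alpha=\eta/b$, the exact outer iteration from $x$ is
\begin{equation}
\label{eq:exact}
 r=Yx,\qquad d=\delta(r+\alpha G_Ld),\qquad g=Y^\top d,\qquad x^{(s)}=x+\alpha g.
\end{equation}
The second equation is solved by forward substitution, since block $d_j$ depends only on the earlier blocks $d_{<j}$.

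\subsection{Finite-precision model}
\label{subsec:model}

Fix a constant $\kappa\ge2$.
An operation that forms a sum $\sum_it_i$ has \emph{budget} $\eps$ if its output $\widehat v$ satisfies
\begin{equation}
\label{eq:budget}
 \Bigl|\widehat v-\sum_it_i\Bigr|\le(\eps+\kappa\eps^2)\sum_i\abs{t_i}.
\end{equation}
A conversion or a single arithmetic operation counts as a sum with one term, namely its exact result.

Let $\rf\eps$ stand for any real number $t$, possibly different at each occurrence, such that
\begin{equation}
\label{eq:counter}
 \abs t\le e^{\kappa\eps}\qquad\text{and}\qquad\abs{t-1}\le\eps e^{\kappa\eps}.
\end{equation}
An operation with budget $\eps$ returns $\sum_it_i\rf\eps$.
Indeed, sharing its error among the terms in proportion to $\abs{t_i}$ gives $\widehat v=\sum_it_i(1+\theta_i)$ with $\abs{\theta_i}\le\eps+\kappa\eps^2$, and $1+\theta_i$ satisfies~\eqref{eq:counter} because $\kappa\ge2$.
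The identity $tt'-1=(t-1)t'+(t'-1)$ shows that budgets add:
\begin{equation}
\label{eq:rule}
 \rf\eps\rf{\eps'}=\rf{\eps+\eps'}.
\end{equation}

\subsection{The nine unit roundoffs}

Table~\ref{tab:ops} lists the operations of the mixed-precision iteration~\cite[Algorithm~1]{DSG}.
The computed and exact iterations share $x$, $\alpha$, the sampled rows, and the labels.
The precisions $u_r,u_G,u_g$ enter through kernel factors $\gamma_r,\gamma_G,\gamma_g$, and $C(P)$ is the AllReduce constant.
As in~\cite{DSG}, rounding in casts between kernels is charged to these factors.

\begin{table}[ht]
\centering
\caption{One computed outer iteration. The correction is performed for $j\ge1$, and $\widehat z_0=\widehat r_0$.}
\label{tab:ops}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Output & Operations, in order & Budgets\\
\midrule
$\widehat Y$ & store $Y$ & $u_A$\\
$\widehat r$ & rank-local parts of $\widehat Yx$; AllReduce & $\gamma_r$;\ $C(P)\uARr$\\
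$\widehat G$ & rank-local parts of $\widehat Y\widehat Y^\top$; AllReduce & $\gamma_G$;\ $C(P)\uARG$\\
$\widehat z_j$ & form $\widehat G_{j,<j}\widehat d_{<j}$; multiply by $\alpha$; add $\widehat r_j$ & $jb\,u_c$;\ $u_c$;\ $u_c$\\
$\widehat d_j$ & evaluate the residual at $\widehat z_j$ in precision $u_\sigma$ & see Assumption~\ref{ass:residual}\\
$\widehat g$ & form $\widehat Y^\top\widehat d$ & $\gamma_g$\\
$\widehat x^{(s)}$ & multiply $\widehat g$ by $\alpha$; add $x$ & $u_x$;\ $u_x$\\
\bottomrule
\end{tabular}
\end{table}

The hypotheses of~\cite[Theorem~5.7]{DSG} make each of these budgets at most $1/2$, and the rounding model of that paper then implies~\eqref{eq:budget} for each operation:
\begin{itemize}
\item A single rounding in precision $u$ has relative error at most $u$.
\item If $qu<1$, a length-$q$ inner product $v^\top v'$, summed in any order, has error at most $\gamma_q^{(u)}\abs v^\top\abs{v'}$, where $\gamma_q^{(u)}=qu/(1-qu)$~\cite[Section~3.1]{Higham}.
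It therefore has budget $\gamma_q^{(u)}$, and it also has budget $qu$ when $qu\le1/2$.
\item A kernel with inputs rounded to $u_{16}$ and accumulation in $u_{32}$ is assigned the factor $\eps=2u_{16}+\gamma_q^{(u_{32})}$ in~\cite{DSG}.
This is a valid budget, since $(1+u_{16})^2(1+\gamma_q^{(u_{32})})-1\le e^\eps-1\le\eps+\eps^2$.
\item An AllReduce of $v_1,\dots,v_P$ is assumed in~\cite{DSG} to have error at most $C(P)u\sum_p\abs{v_p}+\mathcal O(u^2)$.
We name the implied constant by writing the last term as $\kappa\,(C(P)u)^2\sum_p\abs{v_p}$.
\end{itemize}
Only the last item can require $\kappa>2$.
For ordinary floating-point summation with $C(P)=P$, the value $\kappa=2$ suffices there too.

\section{Finite-Precision Analysis}
\label{sec:analysis}

We first prove the local bound, then examine the size of its remainder constant, and finally pass to convergence over many outer iterations.

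\subsection{Assumptions}

\begin{assumption}[Kernel errors]
\label{ass:kernels}
The operations in Table~\ref{tab:ops} have the listed budgets, and $(s-1)b\,u_c<1$.
\end{assumption}

\begin{assumption}[Residual]
\label{ass:residual}
For all $z,z'$ we have $\abs{\delta(z)-\delta(z')}\le L_\sigma\abs{z-z'}$.
The computed residuals satisfy $\abs{\widehat d-\delta(\widehat z)}\le C_\delta u_\sigma D_\delta\one$.
\end{assumption}

Assumption~\ref{ass:residual} is part of~\cite[Assumption~5.2]{DSG}, where $D_\delta$ bounds the residuals encountered and $C_\delta$ describes the accuracy of their evaluation.
When $s=1$ no correction is performed, and we set $u_c=0$.
This can only decrease the bound to be proved.

\subsection{Local error bound}

\paragraph{Source quantities and amplification factor.}
Following~\cite{DSG}, put $K_s=\norm{(I-L_\sigma\alpha\abs{G_L})^{-1}}$ and
\[
 T_r=\norm{\abs Y\abs x},\quad T_G=\norm{H_L\abs d},\quad T_g=\norm{\abs Y^\top\abs d},\quad
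 T_c=\Bigl(\sum_{j=1}^{s-1}\bigl(jb\norm{G_{j,<j}}_{\mathrm F}\norm{d_{<j}}\bigr)^2\Bigr)^{1/2}.
\]
With $B=\alpha\norm YK_s$, the nine terms are
\begin{equation}
\label{eq:nine}
\begin{aligned}
 E_{u_A}&=BL_\sigma u_A(T_r+2\alpha T_G)+\alpha u_AT_g, &
 E_{u_c}&=BL_\sigma u_c(T_r+2\alpha T_G+\alpha T_c),\\
 E_{u_r}&=BL_\sigma\gamma_rT_r, &
 E_{\uARr}&=BL_\sigma C(P)\uARr T_r,\\
 E_{u_G}&=\alpha BL_\sigma\gamma_GT_G, &
 E_{\uARG}&=\alpha BL_\sigma C(P)\uARG T_G,\\
 E_{u_\sigma}&=BC_\delta u_\sigma D_\delta\sqrt{sb}, &
 E_{u_g}&=\alpha\gamma_gT_g,\\
 E_{u_x}&=u_x\bigl(\lVert x^{(s)}\rVert+\alpha\norm g\bigr).
\end{aligned}
\end{equation}

\paragraph{Accumulated budgets.}
We abbreviate
\begin{align*}
 \eps_r&=u_A+\gamma_r+C(P)\uARr+u_c, & \eps_g&=u_A+\gamma_g,\\
 \eps_G&=2u_A+\gamma_G+C(P)\uARG, & \eps_c&=((s-1)b+2)u_c.
\end{align*}
The smallness parameters, called $\omega_*$, $\tau_{G,*}$, and $\Omega_*$ in~\cite{DSG}, are
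\begin{gather*}
 \omega=\max\bigl\{u_A,\gamma_r,\gamma_G,\gamma^{(u_c)}_{(s-1)b},\gamma_g,C(P)\uARr,C(P)\uARG,u_\sigma,u_x\bigr\},\\
 \tau=K_sL_\sigma\alpha\eps_G\norm{H_L},\qquad\Omega=\max\{\omega,\tau\}.
\end{gather*}
Our explicit bound uses three further numbers, each at least $1$:
\begin{equation}
\label{eq:factors}
 \beta=e^{\kappa\max\{\eps_r,\eps_G,\eps_g,2u_x\}}\le e^{4\kappa\omega},\qquad
 \lambda=e^{\kappa\eps_c}\le e^{3\kappa\omega},\qquad
 \zeta=\frac{\norm{\,\abs Y\,}}{\norm Y}\le\frac{\norm Y_{\mathrm F}}{\norm Y}\le\sqrt{sb}.
\end{equation}
If $Y=0$ we take $\zeta=1$.

\begin{theorem}[Mixed-precision local error]
\label{thm:local}
Suppose that Assumptions~\ref{ass:kernels} and~\ref{ass:residual} hold and that $\Omega\le1/2$. Then
\[
 \lVert\widehat x^{(s)}-x^{(s)}\rVert\le\Gamma\sum_*E_*,
 \qquad
 \Gamma=\beta^2\lambda^s(1+\beta\zeta\eps_g)\sum_{k=0}^{s-1}(\beta\tau)^k.
\]
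Moreover $\Gamma\le1+\Cloc\Omega$, where $\Cloc$ depends only on $s$, $b$, and $\kappa$, and $\Cloc\le\sqrt b\,c^s$ for some $c=c(\kappa)$.
\end{theorem}

Taking $\mathcal R^{(2)}_{\rm mix}=(\Gamma-1)\sum_*E_*$ gives~\cite[Theorem~5.7]{DSG}.

\begin{proof}
Adding the nine terms in~\eqref{eq:nine} gives
\begin{equation}
\label{eq:sum}
\begin{gathered}
 \sum_*E_*=\alpha\norm YK_sS+\alpha\eps_gT_g+E_{u_x},\\
 S:=L_\sigma\eps_rT_r+L_\sigma\alpha\bigl((\eps_G+2u_c)T_G+u_cT_c\bigr)+C_\delta u_\sigma D_\delta\sqrt{sb}.
\end{gathered}
\end{equation}

\emph{Step 1: move the errors into the coefficients.}
By Table~\ref{tab:ops} and the rule~\eqref{eq:rule}, we have $\widehat z=r'+\alpha G'\widehat d$ for a vector $r'$ and a strictly block-lower triangular matrix $G'$.
For $i$ in block $j$ and $l$ in an earlier block, their entries are
\[
 r'_i=\sum_kY_{ik}x_k\rf{\eps_r},\qquad
 G'_{il}=\widehat G_{il}\rf{(jb+2)u_c},\qquad
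 \widehat G_{il}=\sum_kY_{ik}Y_{lk}\rf{\eps_G}.
\]
By~\eqref{eq:counter}, $\abs{r'-r}\le\beta\eps_r\abs Y\abs x$ and $\abs{\widehat G_{il}-G_{il}}\le\beta\eps_G(H_L)_{il}$.
Write $G'_{il}=t\widehat G_{il}$, so that $G'_{il}-G_{il}=t(\widehat G_{il}-G_{il})+(t-1)G_{il}$.
Since $\abs t\le\lambda$, $\abs{t-1}\le\lambda(jb+2)u_c$, and $\abs{G_L}\le H_L$, we get
\begin{equation}
\label{eq:Gprime}
 \abs{G'}\le\lambda\bigl(\abs{G_L}+\beta\eps_GH_L\bigr),\qquad
 \abs{G'_{il}-G_{il}}\le\lambda\beta\bigl((\eps_G+2u_c)(H_L)_{il}+jb\,u_c\abs{G_{il}}\bigr).
\end{equation}

\emph{Step 2: solve one triangular inequality.}
Let $w=\abs{\widehat d-d}$.
The computed and exact arguments of $\delta$ differ by $(r'-r)+\alpha(G'-G_L)d+\alpha G'(\widehat d-d)$.
Assumption~\ref{ass:residual} and the first bound in~\eqref{eq:Gprime} therefore give
\begin{equation}
\label{eq:key}
 w\le f+\lambda(N+\Delta)w,\qquad N=L_\sigma\alpha\abs{G_L},\qquad\Delta=\beta L_\sigma\alpha\eps_GH_L,
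\end{equation}
where $f=L_\sigma\abs{r'-r}+L_\sigma\alpha\abs{G'-G_L}\abs d+C_\delta u_\sigma D_\delta\one$.
Step~1 and the inequality $\norm{\abs{G_{j,<j}}\abs{d_{<j}}}\le\norm{G_{j,<j}}_{\mathrm F}\norm{d_{<j}}$ show that $\norm f\le\lambda\beta S$.

Put $W=(I-N)^{-1}=\sum_{k<s}N^k$.
The matrices $N+\Delta$ and $W\Delta$ are nonnegative and strictly block-lower triangular, so their $s$-th powers vanish.
Iterating~\eqref{eq:key} and using $I-N-\Delta=(I-N)(I-W\Delta)$ yields
\[
 w\le\sum_{k<s}\lambda^k(N+\Delta)^kf\le\lambda^{s-1}(I-N-\Delta)^{-1}f=\lambda^{s-1}\sum_{k<s}(W\Delta)^kWf.
\]
Since $\norm W=K_s$ and $\norm{W\Delta}\le\beta\tau$, it follows that
\begin{equation}
\label{eq:w}
 \norm w\le\beta\lambda^sK_sS\sum_{k<s}(\beta\tau)^k.
\end{equation}

\emph{Step 3: update the weights.}
We have $\widehat g_k=\sum_iY_{ik}\widehat d_i\rf{\eps_g}$, and hence $\abs{\widehat g-Y^\top\widehat d}\le\beta\eps_g\abs Y^\top(\abs d+w)$.
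Also $\lVert Y^\top\widehat d-g\rVert\le\norm Y\norm w$, so
\begin{equation}
\label{eq:g}
 \norm{\widehat g-g}\le\beta\eps_gT_g+(1+\beta\zeta\eps_g)\norm Y\norm w.
\end{equation}
Each new weight is $\widehat x^{(s)}_k=t'(x_k+t\alpha\widehat g_k)$ with $t,t'$ of the form $\rf{u_x}$. Thus
\[
 \widehat x_k^{(s)}-x_k^{(s)}=tt'\alpha(\widehat g_k-g_k)+t'(t-1)\alpha g_k+(t'-1)x_k^{(s)},
\]
and $\lVert\widehat x^{(s)}-x^{(s)}\rVert\le\beta(\alpha\norm{\widehat g-g}+E_{u_x})$.
After we insert~\eqref{eq:g} and~\eqref{eq:w}, each of the three summands of $\sum_*E_*$ in~\eqref{eq:sum} appears with a coefficient of at most $\Gamma$.
This proves the first claim.

For the second claim, \eqref{eq:factors} and $\eps_g\le2\Omega$ give $\Gamma\le p(\Omega)$, where
\[
 p(t)=e^{(3s+8)\kappa t}\bigl(1+2\sqrt{sb}\,te^{4\kappa t}\bigr)\sum_{k<s}\bigl(te^{4\kappa t}\bigr)^k.
\]
The Taylor coefficients of $p$ are nonnegative, so $p$ is convex on $[0,1/2]$.
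As $p(0)=1$, we obtain $p(\Omega)\le1+\Cloc\Omega$ with $\Cloc=2(p(1/2)-1)$, which is at most $\sqrt b\,c(\kappa)^s$.
\end{proof}

\begin{corollary}[Uniform precision; {\cite[Corollary~5.8]{DSG}}]
\label{cor:uniform}
Let all nine unit roundoffs equal $u$, and let $\gamma_r=\gamma_G=\gamma^{(u)}_{n/P}$ and $\gamma_g=\gamma_{sb}^{(u)}$.
Then Theorem~\ref{thm:local} holds with
\[
 \omega=\max\bigl\{\gamma^{(u)}_{n/P},\gamma^{(u)}_{sb},\gamma^{(u)}_{(s-1)b},C(P)u,u\bigr\},\qquad
 \tau=K_sL_\sigma\alpha\bigl(\gamma^{(u)}_{n/P}+(C(P)+2)u\bigr)\norm{H_L}.
\]
\end{corollary}

\begin{proof}
Substitute into the definitions of $\omega$ and $\tau$.
Collecting the nine terms into five groups, as in~\cite{DSG}, does not change their sum.
\end{proof}

\subsection{Size of the remainder constant}

This subsection is not needed for Theorem~\ref{thm:local}.
It shows when the worst-case constant can be improved and when it cannot.

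\begin{corollary}[Accurate inner correction]
\label{cor:moderate}
In Theorem~\ref{thm:local}, suppose also that $s\eps_c\le\Omega$ and $\beta\tau\le3/4$.
Then $\Gamma\le1+c'\zeta\Omega$, where $c'$ depends only on $\kappa$.
\end{corollary}

\begin{proof}
Now $\lambda^s\le e^{\kappa\Omega}$ and $\sum_k(\beta\tau)^k\le1+4\beta\tau$.
Hence $\Gamma\le e^{9\kappa\Omega}(1+2\zeta\Omega e^{4\kappa\Omega})(1+4\Omega e^{4\kappa\Omega})$, and the same convexity argument applies.
\end{proof}

For example, an FP32 correction at $(b,s)=(32,64)$ has $s\eps_c<8\times10^{-3}$, and nonnegative data have $\zeta=1$.

\begin{proposition}[Lower bounds]
\label{prop:lower}
Suppose that $\lVert\widehat x^{(s)}-x^{(s)}\rVert\le(1+C_{s,b}\,\Omega)\sum_*E_*$ for all problems and all rounding errors that the model and hypotheses of~\cite[Theorem~5.7]{DSG} allow.
Then
\begin{enumerate}
\item[(i)] $C_{1,b}\ge\sqrt b/4-\mathcal O(1)$ as $b$ runs through the powers of $4$;
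\item[(ii)] $C_{s,1}\ge c_0\,e^{s/8}/s^2$ for all large $s$, with an absolute constant $c_0>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both examples use $P=1$ and linear regression, so $\delta(z)=y-z$ and $L_\sigma=1$.
Their rows have norm at most $1$, which gives the normalization and Gram hypotheses of~\cite{DSG}.
The boundedness hypotheses hold once the trajectory radius and $D_\delta$ are large enough.
In each example only one precision commits errors, and we let the other eight unit roundoffs tend to zero.

(i) Let $n=b$, and let $Q$ be the Sylvester--Hadamard matrix of order $b$.
It is symmetric with entries $\pm1$, and it satisfies $Q^2=bI$ and $Q\one\ge0$.
Fix a binary storage format with unit roundoff $u_A=u$, and take
\[
 Y=(1-u/2)\,Q/\sqrt b,\qquad x=\one/\sqrt b,\qquad y=Yx.
\]
Then $d=0$, $K_1=1$, $\Omega=u$, and $\sum_*E_*=\alpha\norm YuT_r\le\alpha u\sqrt b$.
Every entry of $Y$ is midway between two floating-point numbers.
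Round all entries upward, as round-to-nearest does after an arbitrarily small positive shift of $Y$.
This gives $\widehat Y=Y+\frac{u}{2\sqrt b}\one\one^\top$, so $\widehat d=-\frac u2\one$ and $\widehat Y^\top\one\ge\frac{u\sqrt b}2\one$.
The error is $\alpha\lVert\widehat Y^\top\widehat d\rVert\ge\alpha u^2b/4$.
Therefore $C_{1,b}\ge\sqrt b/4-1/u$.

(ii) Let $\mathbf e_0,\dots,\mathbf e_s$ be the standard basis of $\R^{s+1}$, and let row $j$ of $Y$ be $(\mathbf e_j-\mathbf e_{j+1})^\top/\sqrt2$.
Take $x=0$, $y=(1,0,\dots,0)^\top$, $\alpha=2$, and $u_c=1/(3s)$.
Then $\tau=0$ and $\Omega=(s-1)/(2s+1)<1/2$.
The exact recurrence reads $d_0=1$ and $d_j=d_{j-1}$.
We have $\norm Y\le\sqrt2$, $K_s\le s$, $T_r=0$, $T_G\le\sqrt s$, and $T_c=s(s-1)/4$, so $\sum_*E_*=\mathcal O(s^2)$.
If the inner product at step $j$ is summed from right to left, its nonzero term passes through $j$ operations.
The model lets each of them contribute a factor $1+u_c$, which gives $\widehat d_j=(1+u_c)^j\widehat d_{j-1}$.
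Hence $\widehat d_{s-1}=(1+u_c)^{s(s-1)/2}\ge e^{(s-1)/8}$.
The last coordinate of $\widehat x^{(s)}-x^{(s)}$ has magnitude $\sqrt2\,(\widehat d_{s-1}-1)$, and the claim follows.
\end{proof}

Part~(i) uses actual rounding of the stored data.
Part~(ii) concerns the relative-error model in which the theorem is posed.
It does not assert that IEEE arithmetic, where adding zero is exact, exhibits this growth on the same input.

\subsection{Global convergence}
\label{subsec:global}

Let $F$ be the empirical risk and $\mathcal X_R=\{x:\norm x\le R\}$.
Let $\Phi_h$ be the exact map of outer iteration $h$, which consists of $s$ mini-batch SGD steps, and let $\widehat x_h$ be the computed outer iterates.
Because the conclusion below is an expectation, the bounded-trajectory hypothesis of~\cite{DSG} is understood to hold almost surely.

\begin{theorem}[SGD convergence; {\cite[Theorem~5.9]{DSG}}]
\label{thm:global}
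Let $F$ be $\mu_F$-strongly convex and $L_F$-smooth on $\mathcal X_R$, with its global minimizer $x_\star$ in the interior, and let $\eta\le1/L_F$.
Assume that the mini-batches are independent and that their gradients are unbiased on $\mathcal X_R$, with variance at most $\sigma_g^2/b$.
Assume that the $\widehat x_h$ and the exact substeps started from them stay in $\mathcal X_R$.
Let $\rho$ be a deterministic bound on $\norm{\widehat x_{h+1}-\Phi_h(\widehat x_h)}$, such as a uniform bound on $\Gamma\sum_*E_*$.
Put $a=(1-\mu_F\eta)^s$ and $\nu_s=\eta\sigma_g^2(1-a)/(\mu_Fb)$.
If $\chi>0$ and $q=(1+\chi)a<1$, then
\[
 \E\norm{\widehat x_M-x_\star}^2\le q^M\norm{\widehat x_0-x_\star}^2+\frac{1-q^M}{1-q}\bigl((1+\chi)\nu_s+(1+\chi^{-1})\rho^2\bigr),
\]
and $\E[F(\widehat x_M)-F(x_\star)]\le\frac{L_F}2\E\norm{\widehat x_M-x_\star}^2$.
\end{theorem}

\begin{proof}
An exact substep from $x$ has conditional mean $\bar x=x-\eta\nabla F(x)$, which lies in $\mathcal X_R$ by convexity.
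Smoothness gives $F(x_\star)\le F(\bar x)\le F(x)-\frac\eta2\norm{\nabla F(x)}^2$.
Strong convexity gives $\nabla F(x)^\top(x-x_\star)\ge F(x)-F(x_\star)+\frac{\mu_F}2\norm{x-x_\star}^2$.
Together they imply $\norm{\bar x-x_\star}^2\le(1-\mu_F\eta)\norm{x-x_\star}^2$.
Sampling adds at most $\eta^2\sigma_g^2/b$ to the mean square at each substep, so
\[
 \E\norm{\Phi_h(\widehat x_h)-x_\star}^2\le a\,\E\norm{\widehat x_h-x_\star}^2+\nu_s.
\]
The inequality $\norm{v+v'}^2\le(1+\chi)\norm v^2+(1+\chi^{-1})\norm{v'}^2$ now gives
\[
 \E\norm{\widehat x_{h+1}-x_\star}^2\le q\,\E\norm{\widehat x_h-x_\star}^2+(1+\chi)\nu_s+(1+\chi^{-1})\rho^2.
\]
Iterating proves the first bound.
The second follows from smoothness and $\nabla F(x_\star)=0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The local error theorem rests on the single inequality~\eqref{eq:key}.
Its forcing term is evaluated at the exact residuals, so the source quantities of~\cite{DSG} appear directly and every interaction between errors goes into the scalar $\Gamma$.
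That factor also identifies two quantities, $s\eps_c$ and $\zeta\eps_g$, that the condition $\Omega\le1/2$ does not keep bounded as $s$ and $b$ grow.
They are responsible for the two examples in Proposition~\ref{prop:lower}.
Evaluating $\Gamma$ accounts for both, and turns the nine-term sum into a computable error bound for a given precision recipe.

\end{document}
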